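# A Fully Polynomial Sampling-based Approximation for the Fixed-Time Reach-Avoid Problem over Weakly Coupled Networks of Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers networks of $n$ controlled Markov processes, each with a continuous state and finitely many actions, under a central controller that observes the whole network. The goal is to keep every subsystem in a safe box and to bring it into a target box at a prescribed time $N$. We assume that the network has polynomial volume growth, that the transition densities are known, smooth and positive on the boxes, that the action values of each isolated subsystem cross transversally, and that the first action is given. We prove that there is a positive coupling threshold, independent of $n$ and $N$, below which the maximal reach-avoid probability can be computed to relative error $\Delta$ in randomized time polynomial in $n$, $N$ and $1/\Delta$. A controller with the same relative loss can be run at the same cost. Without transversality the problem is NP-hard at every positive coupling strength. The result is applied to a class of multi-room heating models.

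## 1. Introduction

The probabilistic reach-avoid problem asks for the largest probability with which a controller can reach a target while remaining safe. Dynamic programming characterizes this probability [2, 3], but computing it is difficult. Grid-based methods have formal error bounds and a cost exponential in the dimension [4].

Haesaert, Babuška and Abate [1] proposed to avoid this cost by Fitted Value Iteration. Their bounds do not contain the dimension explicitly, but three obstacles remain:

- The a-priori bound includes the inherent Bellman error of a function class, which is not controlled.
- Errors are multiplied by a factor $B$ at every iteration. In their two-room heating example $B=3.07$, and the sample-based bound exceeds 400 after nine iterations.
- Every iteration enumerates the actions, and $n$ heaters have $2^n$ joint actions.

This article removes all three obstacles for a class of networks that contains weakly coupled versions of that example. The arrival time is fixed and the first action is given. We require polynomial volume growth (as in rings and lattices), known smooth positive densities, transversal switching in each *isolated* subsystem, and a coupling below a constant threshold. Theorem 1 then gives a fully polynomial randomized approximation scheme for the optimum over all centralized policies, together with a near-optimal controller. The error is relative, so the result stays informative when the probability is exponentially small. Neither linearity nor convexity is assumed.

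The coupling cannot simply be neglected. At a fixed strength $\varepsilon$ it can change the probability by a factor $e^{\Theta(\varepsilon nN)}$.

Several lines of earlier work address large systems. Factored and compositional abstractions [5, 6] exploit network structure, but give no polynomial-time approximation of the centralized optimum to arbitrary accuracy. For linear systems, open-loop controllers give scalable lower bounds [7]. General Monte Carlo schemes [8, 9] enumerate the joint actions, and their cost is exponential in the horizon or the effective horizon.

The closest results rely on decay of correlations. Gamarnik, Goldberg and Weber [10] give an approximation scheme for a *single* joint decision with weak interactions and independent random costs. We borrow their idea that randomness makes a discrete network optimization local. Here the randomness is the physical state, which also enters the interactions, and these interactions have unbounded range because they come from an optimal value function. For networks with discounted additive rewards, Qu, Wierman and Li [11] study local policies. Zhang et al. [12] show that such policies are near-optimal under entropy regularization, at a cost exponential in the size of a neighbourhood. We know of no earlier fully polynomial scheme for the present problem.

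The proof has three parts. A value function with error $\delta$ can be corrected by simulation to error $O(nN\delta^2)$. This quadratic gain forces the optimal value function to be approximately local, uniformly in the horizon. Finally, the joint action can be optimized in polynomial time at all but a small fraction of states.

The quadratic gain combines the Newton interpretation of policy iteration [13] with the action-gap phenomenon [14]. The locality argument adapts multiscale analysis [15] and path coupling [16]. The estimates on near-ties are related to the isolation lemmas of smoothed analysis [17]. All proofs are in the Appendix.

## 2. Probabilistic Reach-Avoid Problem over Networks of Markov Processes

**Definition 1 (Network).** A network has $n$ ordered nodes with an integer-valued metric $\operatorname{dist}$, for instance a graph distance. Node $i$ has a state $x_i\in\mathbb R^p$ and an action $a_i\in\mathcal A=\{1,\dots,m\}$. We write $z_i=(x_i,a_i)$. Given $z$ at time $k$, the next states are independent, with densities $t_{i,k}(y_i\mid z)$.

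The closed ball of radius $r$ around node $i$ is denoted by $B_r(i)$.

### 2.1 Probabilistic Reach-Avoid Problem: Definition

Each node must lie in a safe box at times $0,\dots,N-1$ and in a target box at time $N$. Since the densities may depend on time, we rescale every box to $X=[0,1]^p$.

The initial pair $z_0=(x_0,a_0)$, with $x_0\in X^n$, is given. A policy $\pi$ chooses all later actions from the state of the whole network. Its success probability is $r^\pi$, and $r^*=\sup_\pi r^\pi$.

For a function $G(y,a)$ we write $F(y)=\max_aG(y,a)$, and likewise $\hat F$, $F'$, $F^0$ for $\hat G$, $G'$, $G^0$. Put $t_k=\prod_it_{i,k}$ and

$$\mathsf T_kG(z)=\ln\int_{X^n}t_k(y\mid z)\,e^{F(y)}\,dy .$$

In logarithmic form, the dynamic programming recursion of [2, 3] is

$$G_k=\mathsf T_kG_{k+1},\qquad G_N(x,a)=\sum_i(1-a_i),\qquad r^*=e^{G_0(z_0)}. \tag{1}$$

The terminal function has maximum zero and only serves to break ties. Choosing the lexicographically first maximizer of $G_k(x_k,\cdot)$ is an optimal policy.

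We make three assumptions. Vector norms are maximum norms.

**A1 (Growth).** $|B_r(i)|\le\kappa r^d$ for all $i$ and $r\ge1$, where $d\ge1$.

**A2 (Smoothness and coupling).** On the boxes,

$$t_{i,k}(y_i\mid z)=t^0_{i,k}(y_i\mid z_i)\,\exp\psi_{i,k}\big(y_i,z_{B_1(i)}\big).$$

The functions $\ln t^0_{i,k}$ and $\psi_{i,k}$ are $C^2$ in the state variables. Together with their partial derivatives up to order two, they are bounded by $L$ and by $\varepsilon$, respectively.

When all couplings $\psi$ are removed, (1) gives $G_k^0(z)=\sum_ig_{i,k}(z_i)$. Each $g_{i,k}$ comes from a $p$-dimensional dynamic program.

**A3 (Transversality).** There is $c_0\in(0,1]$ such that, for all $i$, all $1\le k<N$ and all $a\ne a'$, the gap $\phi=g_{i,k}(\cdot,a)-g_{i,k}(\cdot,a')$ satisfies $\max(|\phi|,|\nabla\phi|)\ge c_0$ on $X$.

Thus two actions may tie, but their values must then cross with nonzero slope. We call $(p,m,\kappa,d,L,c_0)$ the *local parameters*.

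Our analysis of (1) never uses the normalization of the densities. We may therefore scale down or remove couplings without leaving the class.

### 2.2 Computation of the Reach-Avoid Probability

Real arithmetic, exponentials, logarithms, uniform random numbers and evaluations of $t^0_{i,k}$ and $\psi_{i,k}$ have unit cost.

**Theorem 1.** *For all local parameters there are $\varepsilon_0>0$ and $C<\infty$ with the following property. Let a network satisfy A1–A3 with $\varepsilon\le\varepsilon_0$, and let $\Delta,\delta_\Delta\in(0,1/2)$.*

*(a) A randomized algorithm uses $(nN/\Delta)^C\ln(1/\delta_\Delta)$ operations and returns $\hat r$ with*

$$\mathbf P\{|\hat r-r^*|>\Delta\,r^*\}\le\delta_\Delta .$$

*(b) A randomized controller $\hat\pi$ uses $(nN/\Delta)^C$ operations and achieves $r^{\hat\pi}\ge(1-\Delta)r^*$.*

Neither transversality nor the smallness of the coupling can be dropped.

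**Proposition 1.** *Fix any $\varepsilon\in(0,1]$. Approximating $r^*$ to relative error $\varepsilon/20$ is NP-hard under A1–A2, with $N=m=2$ and $d=3$. It is also NP-hard under A1–A3 with $c_0=\varepsilon$.*

**Remark 1.** The first action is prescribed because no noise precedes it. The same reduction with $N=1$ shows that optimizing it is NP-hard. A random initial state with a smooth positive product density is covered by adding a dummy first step, and then all actual decisions are optimized.

**Remark 2.** For $p=1$, A3 can be obtained by an arbitrarily small perturbation. By Lemma 1(a) below, each gap has $|\phi''|=O(1)$. Split $X$ into intervals of length about $\sqrt{c_0}$. The $c_0$-neighbourhood of $\{\phi(x):|\phi'(x)|\le c_0\}$ then has length $O(\sqrt{c_0})$. Working backwards in $k$, we can therefore multiply each $t^0_{i,k}(\cdot\mid\cdot,a)$ by a constant in $[e^{-\tau},1]$ so that A3 holds with $c_0$ of order $\tau^2$, uniformly in $N$.

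## 3. Recursive Value Correction

From now on $C$ denotes constants that depend only on the local parameters.

An *increment at $i$* is the change in a function when only the coordinate of node $i$ is changed. The supremum of these increments is $\operatorname{osc}_i$, and $\operatorname{osc}=\sup-\inf$. We write $\nabla_i$ for the gradient in $x_i$, and we fix a local state-action pair $o$.

**Transitions.** The *transition guided by $G$* from $z$ at time $k$ draws $y\in X^n$ from

$$\mu(y)\propto t_k(y\mid z)\,e^{F(y)} \tag{2}$$

and appends the first maximizer of $G(y,\cdot)$. By (1), the optimal process conditioned on success is the chain guided by $G_1,G_2,\dots$.

Let $D=e^{4L+5}$. A law on a product of copies of $X$ is *diffuse* if changing one node changes its density by a factor of at most $D$. Its marginals and conditionals are then diffuse. The law (2) is diffuse whenever all $\operatorname{osc}_i(G-G^0_{k+1})\le2$ (Appendix A).

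An *update* at node $i$ draws independent uniform variables $Y_0,Y_1,\ldots\in X$ and $U_1,U_2,\ldots\in[0,1]$. It replaces $y_i$ by the first $Y_l$, $l\ge1$, with

$$\ln U_l\le\ln\mu(Y_l,y_{-i})-\ln\mu(Y_0,y_{-i})-\ln D. \tag{3}$$

This is rejection sampling from the conditional law of $y_i$, so it preserves $\mu$. We call the right side of (3) the *threshold*. A *sweep* updates all nodes in order.

> **Algorithm 1: Sample generation.** Given $\hat G$, $k$, $z$ and a size parameter $s$:
> 1. Put $\hat G^j=(1-j/n)G^0_{k+1}+(j/n)\hat G$ for $j=0,\dots,n$.
> 2. Sample the law (2) for $\hat G^0$, which is a product law.
> 3. For $j=1,\dots,n$, apply $s(s+1)$ sweeps for the law (2) of $\hat G^j$.

**Local models.** Let $G_k^{[i,R,T]}$ be the function $G_k$ of the network that keeps only the couplings $\psi_{u,l}$ with $\operatorname{dist}(u,i)<R$ and $l<k+T$. We omit $T$ when $T=\infty$. The increments of this function at $i$ are determined by the subnetwork on $B_R(i)$. Define

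$$G_k^{R,T}(z)=\sum_u\Big[G_k^{[u,R,T]}(z_{\le u},o_{>u})-G_k^{[u,R,T]}(z_{<u},o_{\ge u})\Big]. \tag{4}$$

A *task of size $s$* asks for $G_0(z_0)$ in a network with at most $s$ nodes whose couplings vanish from some time $T\le s$ onwards. In such a network $G_T=G_T^0$. We suppress integer rounding of powers of $s$.

> **Algorithm 2: Solve$(s)$.**
> 1. If $s$ is below a constant $s_0$, solve the task on a grid.
> 2. For $1\le k<T$, let $\hat G_k$ be (4) with radius $s^{1/(2d)}$ and time window $s^{2/3}$, with states rounded to a mesh of width $s^{-21}$. Evaluate each term on demand as the median of $s^2$ runs of Solve$(s^{2/3})$, and store it. Put $\hat G_0=0$ and $\hat G_T=G_T^0$.
> 3. Simulate chains $(z_k)$ guided by $\hat G_1,\hat G_2,\dots$ with Algorithm 1. Perform all maximizations by the procedure of Lemma 3.
> 4. Return a Monte Carlo estimate of $\sum_{k<T}\mathbf E\big[(\mathsf T_k\hat G_{k+1}-\hat G_k)(z_k)\big]$.

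The recursion has depth $O(\ln\ln s)$.

## 4. A-Priori Error Bounds

A small constant $\eta>0$ is fixed in Appendices A–C. The threshold $\varepsilon_0\le\eta$ is chosen afterwards.

**Definition 2 (Tame function).** A function $G$ that is $C^1$ in the states is *tame at time $k\ge1$* if, for all $i$:

- **(T1)** $\operatorname{osc}_i(G-G^0_k)\le\eta$ and $|\nabla_i(G-G_k^0)|\le\eta$.
- **(T2)** For every integer $r\ge1$, changing the coordinates outside $B_r(i)$ changes any increment at $i$ by at most $3r^{-24d}$.

It has *range $R$* if its increments at each $i$ depend only on the coordinates in $B_R(i)$.

### 4.1 Bounds on a Single Iteration

**Lemma 1.** *(a) For small $\varepsilon$, and without using A3,*

$$\operatorname{osc}_i(G_k-G_k^0)\le C\varepsilon,\qquad |\nabla_i(G_k-G_k^0)|\le C\sqrt\varepsilon .$$

*Moreover, $\operatorname{osc}_iG_k$, $|\nabla_iG_k|$ and $|\nabla_i^2G_k|$ are at most $C$.*

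*(b) Let $G$ satisfy (T1). Fix the states of all nodes other than $i$, and the actions of any subset of those nodes. Let $M(y_i,b)$ be the maximum of $G$ over the remaining actions, subject to $a_i=b$. The set of $y_i$ with $|M(y_i,b)-M(y_i,b')|\le\tau$ for some $b\ne b'$ has volume at most $C\tau$.*

We call the event in (b) a *$\tau$-tie at $i$*. The next lemma shows that a tame function guides a local transition. The Hamming distance is denoted by $\operatorname{Ham}$.

**Lemma 2.** *Take two networks, possibly equal, with the same isolated subsystems and with densities $t,t'$. Let $G,G'$ be tame at time $k+1$.*

*(a) With common random numbers, $r+1$ sweeps for the law (2) lead any two starting points to the same point with probability at least $1-Cnr^{-12d}$.*

*The transitions guided by $G$ and $G'$ can be realized as random maps $\Phi,\Phi'$ on one probability space so that:*

*(b) $\mathbf E\operatorname{Ham}(\Phi(z),\Phi(z'))\le\gamma\operatorname{Ham}(z,z')$, where $\gamma=1-D^{-2}/2$.*

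*(c) Suppose $G$ has range $R$, and let $B=B_{1100R}(u)$. If $z_B=z'_B$, if $t_{v,k}=t'_{v,k}$ for $v\in B$, and if $G-G'$ does not depend on the coordinates in $B$, then*

$$\mathbf P\{\Phi(z)_u\ne\Phi'(z')_u\}\le CR^{-74d}.$$

The $m^n$ joint actions need not be enumerated.

**Lemma 3.** *Let $G$ be tame, with second derivatives bounded as in Lemma 1(a). Let $\operatorname{osc}(\hat G-G)\le\delta\le(\eta/n)^2$ and $\varrho\in(0,1)$. There is a deterministic procedure that uses $\operatorname{poly}(n,1/\varrho)$ operations and evaluations of $\hat G$ and returns the first maximizer of $\hat G(y,\cdot)$, except on a set of $y$ that has probability at most $2n\varrho$ under every diffuse law.*

### 4.2 Error Propagation and Global Error Bounds

The following identity replaces the exponential error propagation of [1]. The residuals keep their signs and are averaged along the guided chain.

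**Lemma 4.** *Let $T\le N$, $\hat G_0=0$ and $\hat G_T=G_T$. For $1\le k<T$, let $\hat G_k$ be measurable with $\operatorname{osc}(\hat G_k-G_k)\le\delta\le1$. The chain guided by these functions satisfies*

$$0\le G_0(z_0)-\sum_{k=0}^{T-1}\mathbf E\big[(\mathsf T_k\hat G_{k+1}-\hat G_k)(z_k)\big]\le CnT\delta^2. \tag{5}$$

Lemma 2 needs locality of the later value functions, and it returns a weaker decay than it assumes. It therefore cannot simply be iterated. The square in (5) recovers the loss.

**Theorem 2.** *Under A1–A3 with $\varepsilon\le\varepsilon_0$, for all $i,k$ and all integers $R,T\ge1$,*

$$\operatorname{osc}_i\big(G_k-G_k^{[i,R]}\big)\le R^{-48d},\qquad \operatorname{osc}_i\big(G_k^{[i,R]}-G_k^{[i,R,T]}\big)\le C\gamma^T. \tag{6}$$

*In particular, $G_k$ is tame for every $k\ge1$.*

## 5. Sample-Based Error Bounds and Complexity

**Theorem 3.** *Assume A1–A3 with $\varepsilon\le\varepsilon_0$. After the isolated subsystems have been tabulated in time $\operatorname{poly}(s,N)$, Solve$(s)$ uses $O(s^C)$ operations and has error at most $s^{-30}$ with probability at least $3/4$.*

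The recursive calls and (6) give value functions with error $s^{-18}$, and (5) improves this to $O(s^{-34})$. The sizes along the recursion are $s,s^{2/3},s^{4/9},\dots$. Their product is at most $s^3$, so the total cost stays polynomial. Appendix F gives the details and derives Theorem 1.

## 6. Case Study

Place identical rooms on a connected graph satisfying A1, with the dynamics used in [1]:

$$x_i^+=\alpha x_i+h\,u_i+c+\lambda\sum_{j\sim i}(x_j-x_i)+\nu w_i .$$

Here $u_i\in\{0,1\}$ is the heater, $0<\alpha<1$, $\nu>0$, and the $w_i$ are independent standard Gaussian variables. Every temperature must stay in a compact interval $A$ and lie in a subinterval $K$ of positive length at time $N$.

**Proposition 2.** *For all $\alpha,c,\nu,A,K$ there is $h_0>0$ with the following property. For each $h\in(0,h_0]$ and all growth constants $\kappa,d$, there is $\lambda_0>0$ such that Theorem 1 applies whenever $|\lambda|\le\lambda_0$, for all $n$ and $N$.*

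The restriction on $h$ is only a sufficient condition for A3. We have not verified A3 or the coupling threshold for the numerical values in [1], and we report no experiments.

## 7. Conclusions and Future Work

Under A1–A3 and weak coupling, fixed-time reach-avoid control with a given first action has a fully polynomial randomized approximation scheme. The approximation has no residual bias from a function class.

This is a result about computational complexity. The exponent given by the proof is large and the threshold $\varepsilon_0$ is small, so the algorithm is not practical as stated. We do not treat the free arrival time used in [1], graphs of exponential growth, or models available only through a simulator. These extensions remain open.

## References

1. S. Haesaert, R. Babuška, A. Abate. Sampling-based approximations with quantitative performance for the probabilistic reach-avoid problem over general Markov processes. arXiv:1409.0553, 2014.
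2. A. Abate, M. Prandini, J. Lygeros, S. Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. *Automatica*, 2008.
3. S. Summers, J. Lygeros. Verification of discrete time stochastic hybrid systems: a stochastic reach-avoid decision problem. *Automatica*, 2010.
4. S. Soudjani, A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. *SIAM J. Appl. Dyn. Syst.*, 2013.
5. S. Soudjani, A. Abate, R. Majumdar. Dynamic Bayesian networks as formal abstractions of structured stochastic processes. *CONCUR*, 2015.
6. A. Lavaei, S. Soudjani, M. Zamani. From dissipativity theory to compositional construction of finite Markov decision processes. arXiv:1712.07793.
7. A. Vinod, M. Oishi. Stochastic reachability of a target tube: theory and computation. arXiv:1810.05217.
8. M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
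9. C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
10. D. Gamarnik, D. Goldberg, T. Weber. Correlation decay in random decision networks. arXiv:0912.0338.
11. G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.
12. Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *Proc. ACM Meas. Anal. Comput. Syst.*, 2023.
13. M. Puterman, S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 1979.
14. A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.
15. H. von Dreifus, A. Klein. A new proof of localization in the Anderson tight binding model. *Comm. Math. Phys.*, 1989.
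16. R. Bubley, M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.
17. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
18. F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 1982.

## Appendix A. Proof of Lemma 1

In Appendices A–C, the constants $C$ do not depend on $\eta$ once $\eta$ is small. We use the following consequence of Taylor's formula on $X$:

$$\operatorname{osc}\phi\le\tau\le M\ \text{ and }\ |\nabla^2\phi|\le M\quad\Longrightarrow\quad|\nabla\phi|\le C\sqrt{M\tau}. \tag{7}$$

For any $G$, the constrained maximum in (b) can be written as $M(y_i,b)=g_{i,k}(y_i,b)+\chi(y_i,b)$, where $\operatorname{osc}\chi\le\operatorname{osc}_i(G-G_k^0)$. Maximizing over $b$ gives

$$\operatorname{osc}_i(F-F_k^0)\le\operatorname{osc}_i(G-G^0_k). \tag{8}$$

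Also $\operatorname{osc}g_{i,k}\le2L$ for $k<N$, and $F_N^0=0$. Together with (8), this proves the claim about diffuse laws in Section 3.

**Part (a).** At most $\kappa$ factors of $t_k$ depend on $z_i$. This bounds $\operatorname{osc}_iG_k$, and differentiation under the integral bounds the two derivatives.

Let $e_k=\max_i\operatorname{osc}_i(G_k-G^0_k)$. We have

$$(G_k-G_k^0)(z)=\ln\int\prod_uq_u(y_u\mid z_u)\,\exp\Big(F_{k+1}-F^0_{k+1}+\sum_u\psi_{u,k}\Big)dy,$$

where $q_u\propto t^0_{u,k}\exp(\max_bg_{u,k+1}(\cdot,b))$ is a probability density bounded below by $e^{-4L}$.

Changing $z_i$ inside the couplings changes this expression by at most $2\kappa\varepsilon$. Changing it inside $q_i$ moves $q_i$ by at most $1-e^{-4L}$ in total variation. By (8), the function integrated against $q_i$ has a logarithm of oscillation at most $e_{k+1}+2\varepsilon$. Hence

$$e_k\le(1-e^{-4L})\big(\exp(e_{k+1}+2\varepsilon)-1\big)+2\kappa\varepsilon,\qquad e_N=0 .$$

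For small $\varepsilon$, induction gives $e_k\le C\varepsilon$. The gradient bound follows from (7).

**Part (b).** By A3 and the derivative bounds, $X$ can be split into $C$ cubes such that each gap $g_{i,k}(\cdot,b)-g_{i,k}(\cdot,b')$ is of one of two types on each cube:

1. its modulus is at least $c_0/2$;
2. one fixed partial derivative has constant sign and modulus at least $c_0/2$.

By (T1), $M(\cdot,b)-M(\cdot,b')$ differs from this gap by a function that is bounded by $\eta$ and $2\eta$-Lipschitz in each coordinate. Take $\eta\le c_0/16$. We may assume $\tau\le c_0/4$.

Cubes of the first type then contain no $\tau$-tie between $b$ and $b'$. On a cube of the second type, the difference is monotone along the distinguished direction with slope at least $c_0/4$. Fubini's theorem gives the claim. ∎

## Appendix B. Proof of Lemma 2

Let $J(r)=3r^{-24d}$, replaced by zero for $r\ge R$ if $G$ has range $R$. Put $e_r=\kappa(2r)^dJ(2r)$. The events below quantify over finitely many real parameters, so they are universally measurable.

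**Step 1: decisions.** Call node $i$ *$r$-settled* at $y$ if there is an action $b$ with this property: for every choice of states and actions outside $B_r(i)$, every maximizer of $G$ over the actions in $B_r(i)$ has $a_i=b$. This event depends only on $y_{B_r(i)}$.

Let $\sigma(r)$ be the supremum, over nodes and diffuse laws, of the probability of not being $r$-settled. It is nonincreasing. A node whose best isolated action wins by more than $\eta$ is settled, so $\sigma(r)\le C\eta$.

Split the nodes into the inner ball $B_{2r}(i)$, the annulus $B_{4r}(i)\setminus B_{2r}(i)$ and the outside. Changing the inner nodes one at a time, (T2) gives

$$G(z)=\big[G(z_{\rm in},z_{\rm ann},o)-G(o,z_{\rm ann},o)\big]+G(o,z_{\rm ann},z_{\rm out})\pm e_r. \tag{9}$$

Suppose every node $u$ of the annulus is $r$-settled. Since $B_r(u)\subset B_{5r}(i)\setminus\{i\}$, every maximizer over $B_{5r}(i)$ or a larger set takes the settled actions on the annulus. This remains true if $y_i$ is changed or $a_i$ is prescribed. The inner and outer maximizations in (9) then separate, with two consequences.

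- **(i)** For maxima over $B_{5r}(i)$, the differences $M(y_i,b)-M(y_i,b')$ vary by at most $4e_r$ as the coordinates outside $B_{5r}(i)$ vary.
- **(ii)** Every increment of $F$ at $i$ is within $2e_r$ of a quantity determined by $y_{B_{5r}(i)}$ and the two values of $y_i$. The same quantity serves for $F'$ if $G-G'$ does not depend on the coordinates in $B_{5r}(i)$.

By (i), a node $i$ that is not $5r$-settled satisfies one of two conditions. Either $i$ and some node of its annulus are both not $r$-settled, or $i$ has a $4e_r$-tie when all coordinates outside $B_{5r}(i)$ are set to $o$.

In the first case the two balls of radius $r$ are disjoint, so conditioning bounds the probability by $Cr^d\sigma(r)^2$. Lemma 1(b) handles the second case. Thus

$$\sigma(5r)\le Cr^d\big(\sigma(r)^2+J(2r)\big). \tag{10}$$

**Step 2: updates.** Each trial in (3) succeeds with probability at least $D^{-2}$. The probability that some examined $\ln U_l$ lies within $\tau$ of its threshold is therefore at most $C\tau$. Outside this event, moving the thresholds by at most $\tau$ does not change the outcome.

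Let the *cell* $(i,l)$ be the update of node $i$ in sweep $l$. An *$r$-local run* around it starts from an arbitrary point at the beginning of sweep $l-r$. It performs the prescribed updates in $B_r(i)$ and assigns arbitrary outcomes to all other updates. It may use $G'$ in place of $G$ if $G-G'$ does not depend on the coordinates in $B_r(i)$.

Call the cell *$r$-fixed* if all these runs give it the same outcome. This event depends only on the random numbers in $B_r(i)\times[l-r,l]$. Let $\varphi(r)$ be the largest probability that a cell is not $r$-fixed. It is nonincreasing. By (8), all thresholds at $i$ lie within $\eta$ of those for $F^0_{k+1}$, which do not depend on the other nodes. Hence $\varphi(r)\le C\eta$.

Put

$$Q_0=B_{2r}(i)\times[l-r,l],\qquad Q=B_{7r}(i)\times[l-r-1,l].$$

The event that a cell of $Q\setminus Q_0$ is $r$-fixed is independent of the corresponding event for $(i,l)$. So, except with probability $|Q|\varphi(r)^2$, either $(i,l)$ is $r$-fixed or all cells of $Q\setminus Q_0$ are.

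In the second case, compare any $8r$-local run with a run started from $\mu$. They agree on $Q\setminus Q_0$. Go through the cells $(u,l')$ of $Q_0$ in chronological order. As long as the runs have agreed, their current configurations agree on $B_{5r}(u)$. By (ii), the next outcomes also agree unless one of the following happens in the stationary run:

- a node in the annulus of $u$ is not $r$-settled;
- an examined variable is within $4e_r$ of its threshold.

This would leave a term linear in $\sigma(r)$. To make it quadratic, we apply (ii) at scale $5r$ instead. Replace $B_{7r}(i)$ by $B_{27r}(i)$ in the definition of $Q$, and use $28r$-local runs. The current configurations then agree on $B_{25r}(u)$, and the same argument gives

$$\varphi(28r)\le Cr^{d+1}\big(\varphi(r)^2+r^d\sigma(5r)+e_{5r}\big).$$

Together with (10), the function $\chi=\max(\sigma,\varphi)$ satisfies

$$\chi(28r)\le Cr^{3d}\big(\chi(r)^2+J(2r)\big),\qquad \chi(r)\le C\eta. \tag{11}$$

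Choose $r_0$ so that $4Cr^{-21d}\le(28r)^{-12d}$ for $r\ge r_0$. Then choose $\eta$ so that $C\eta\le r_0^{-12d}$. Induction along $r=28^jr_0$ and monotonicity give

$$\chi(r)\le Cr^{-12d}\quad\text{for all }r\ge1.$$

A union bound over the last sweep proves (a).

If $G$ has range $R$, then $J(2r)=0$ for $r\ge R$. Three applications of (11) give the exponents $21d$, $39d$ and $75d$, so

$$\chi(28^3R)\le CR^{-75d}.$$

Only a fixed multiple of $R$ is needed later, but we also verify the radius $1100R$ in (c). By (10), $\sigma(125R)\le CR^{-75d}$. Repeat Step 2 once more with the following changes.

Let $r=\lfloor R/100\rfloor$; we may assume that $R$ is large. Consider the cells within distance $900R$ and $100r$ sweeps of $(i,l)$. Except with probability

$$\big(CR^{d+1}\varphi(r)\big)^8\le CR^{-80d},$$

they contain no eight cells that are not $r$-fixed and have disjoint boxes. The cells that are not $r$-fixed then lie in at most seven time intervals of length $2r+1$. Hence all cells in some sweep of the window are fixed.

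After that sweep, a disagreement between a $1000R$-local run and the stationary run can occur only in seven spatial balls of radius $2r$. Likewise, at each update the nodes of $B_{900R}(i)$ that are not $r$-settled in the stationary run lie in seven balls of radius $2r$. This fails for some update in the window with probability at most $CR^{d+1}(R^d\sigma(r))^8\le CR^{-80d}$.

For an update at a node $u$, delete the settled nodes whose $r$-balls avoid $u$ and the possible disagreements. The remaining nodes lie in at most fifteen balls of radius $3r$. Since $G$ has range $R$, its maximization separates exactly over the groups of these balls that are linked by steps of length at most $R$. So the threshold at $u$ can be affected by a disagreement only through such a group.

Passing from one disagreement ball to the next in this way crosses at most seven other balls, and covers a distance of at most $10R$. A chain of disagreement balls from $(i,l)$, with its loops removed, therefore stays within $B_{100R}(i)$. It cannot reach the boundary of the window, and it cannot cross the fixed sweep. Thus

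$$\varphi(1000R)\le CR^{-80d}.$$

The same separation shows that $\sigma(20R)\le C(R^d\sigma(r))^8\le CR^{-80d}$.

**Step 3: transitions.** Realize each transition by starting from an exact sample of (2) and applying sweeps with common random numbers. Take more sweeps than any radius used below.

Under the hypotheses of (c), the second run is a $1000R$-local run around each final cell in $B_{20R}(u)$. The outputs at $u$ agree if these cells are fixed and $u$ is $20R$-settled. This fails with probability at most $CR^{-79d}$, which proves (c).

For (b), it suffices to let $z,z'$ differ at one node $i$. The same argument at a radius $r$ with $2r+2\le\operatorname{dist}(u,i)$ bounds the probability of disagreement at $u\ne i$ by $C\operatorname{dist}(u,i)^{-11d}$.

This probability is also at most $C\eta$. Indeed, the thresholds at $u$ differ by $O(\eta+\varepsilon)$, and equal states give equal actions unless the isolated actions have an $\eta$-tie.

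At $i$, the first proposal of the last update is accepted in both runs with probability at least $D^{-2}$. The expected Hamming distance is therefore at most

$$1-D^{-2}+C\eta+C\sum_{u\ne i}\min\big(\eta,\operatorname{dist}(u,i)^{-11d}\big).$$

By A1, this is at most $\gamma$ for small $\eta$. ∎

## Appendix C. Proof of Lemma 3

Put $j(1)=2\eta$ and $j(r)=\min(2\eta,3(r-1)^{-24d})$ for $r\ge2$. Changing nodes at distance at least $r$ from $u$ changes an increment at $u$ by at most $j(r)$. Define

$$\omega_{uv}=j(\operatorname{dist}(u,v))+\delta .$$

By A1, $\max_u\sum_{v\ne u}\sqrt{\omega_{uv}}\to0$ as $\eta\to0$, uniformly in $n$. By (7), the gradient in $y_v$ of an increment at $u$ is at most $C\sqrt{\omega_{uv}}$.

We also use a counting fact. If nonnegative edge weights $w$ have row sums at most $1/4$, then

$$\sum_{\text{forests rooted in }P}\ \prod_ew_e\le2^{|P|}, \tag{12}$$

where the forest without edges is included. This follows by induction on the height of a tree, since $\prod_v(1+2w_{uv})\le e^{1/2}\le2$.

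Let $W$ and $P\ne\emptyset$ be disjoint sets of nodes. Fix all coordinates outside $W\cup P$, and let $y_W$ be diffuse. We use the following objects.

- $\mathcal N(W,P)$ is the number of action vectors on $W$ that maximize $G$ for some value of $z_P$.
- $a$ is the first maximizer on $W$ when $z_P=o$.
- For nonempty $S\subset W$, $E_S$ is the event that, for some $z_P$, some $a'$ within $\delta$ of the maximum differs from $a$ exactly on $S$.

**Step 1: constraints implied by $E_S$.** Start with the root cluster $P$ and the singletons of $S$. Repeatedly merge two clusters at minimal distance, and record a shortest edge $e$ between them. The $|S|$ recorded edges form a forest rooted in $P$.

At each merge, select a cluster $I$. It is the non-root cluster if the root is involved, and the smaller cluster otherwise. All of $(S\cup P)\setminus I$ is at distance at least the length of $e$ from $I$.

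Within a non-root cluster of size $l$, the product of the selected sizes is at most $4^{l-1}/l$. Indeed, for a merge with $l_1\le l_2$ and $l=l_1+l_2$,

$$l_1\cdot\frac{4^{l-2}}{l_1l_2}\le\frac{4^{l-1}}{l}.$$

Hence $\prod|I|\le4^{|S|}$.

Order $S$ so that every non-root cluster is an interval. With $z_P=o$, switch from $a$ to $a'$ in this order, and let $h_u$ be the increment at $u$. Then $\sum_{u\in I}h_u$ is the gain from switching $I$ in a certain environment.

In the environment $(a,o)$ this gain is at most $0$. In the environment $(a',z_P)$ it is at least $-\delta$. These environments differ only on $(S\cup P)\setminus I$, so

$$\Big|\sum_{u\in I}h_u\Big|\le|I|\,\omega_e .$$

Undoing the merges recovers each $h_u$ from these sums by subtraction. The linear map from $h$ to the sums therefore has determinant $\pm1$. Thus $h$ lies in a deterministic set of volume at most $8^{|S|}\prod_e\omega_e$.

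The same comparison for a single node gives $|h_u|\le2\eta+\delta$.

**Step 2: probability of $E_S$.** Condition on $y_{W\setminus S}$. The vector $a_{W\setminus S}$ belongs to a list of $\mathcal N(W\setminus S,S)$ vectors, formed with $z_P=o$. This list does not depend on $y_S$.

Fix an entry of the list, and fix $a_S$ and $a'_S$. Then $h$ is a fixed $C^1$ function of $y_S$. Since $|h_u|$ is small, each $y_u$ lies in a cube of the second type from Appendix A. Fix these cubes, and fix all coordinates except the distinguished one in each cube.

The Jacobian of $h$ in the remaining $|S|$ coordinates has diagonal entries of constant sign and modulus at least $c_0/2-2\eta$. Its off-diagonal row sums tend to zero with $\eta$. Looking at the coordinate with the largest displacement shows that $h$ expands maximum-norm distances by at least $c_0/4$. Its inverse thus multiplies volumes by at most $(4/c_0)^{|S|}$.

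There are at most $C^{|S|}$ choices of actions and cubes, and the conditional density of $y_S$ is at most $D^{|S|}$. Therefore

$$\mathbf P(E_S)\le C^{|S|}\prod_e\omega_e\cdot\mathbf E\,\mathcal N(W\setminus S,S). \tag{13}$$

We claim that $\mathbf E\,\mathcal N(W,P)\le2^{|P|}$. This is clear for empty $W$. By induction on $|W|$, (13) and (12),

$$\mathbf E\,\mathcal N(W,P)\le1+\sum_Sm^{|S|}\mathbf P(E_S)\le\sum_{\text{forests}}\prod_e(2Cm\,\omega_e)\le2^{|P|}$$

for small $\eta$. Consequently $\mathbf P(E_S)\le\prod_e(2C\omega_e)$.

**Step 3: the procedure.** Let $\mathcal F_i$ consist of the sets $S$ such that $S\cup\{i\}$ is spanned by a tree with $\prod_e\sqrt{\omega_e}\ge\varrho$. By (12), there are at most $2/\varrho$ such trees, and they can be listed by adding leaves. We may assume $\sqrt{\omega_e}\le1/m$, so each such $S$ has $m^{|S|}\le1/\varrho$. For $P=\{i\}$,

$$\sum_{S\notin\mathcal F_i}\mathbf P(E_S)\le\varrho\sum_{\text{trees}}\prod_e\big(2C\sqrt{\omega_e}\big)\le2\varrho. \tag{14}$$

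Start with all actions equal to $1$, and release the nodes in order. At stage $i$, try every reassignment of the actions on $S\cup S'\cup\{i\}$, for all $S,S'\in\mathcal F_i$ contained in $W=\{1,\dots,i-1\}$. Keep the lexicographically first candidate with the largest value of $\hat G$. There are at most $4m\varrho^{-4}$ candidates.

Condition on the states outside $W$. The maximizers of $\hat G$ at stages $i-1$ and $i$, restricted to $W$, are within $\delta$ of maximizing $G$ for some $z_i$. By (14), except with probability $2\varrho$, each differs from $a$ on a set in $\mathcal F_i$. So if stage $i-1$ was correct, all maximizers of stage $i$ are among the candidates. A union bound over $i$ finishes the proof. ∎

## Appendix D. Proof of Lemma 4

Write $G=G_{k+1}$ and $\hat G=\hat G_{k+1}$. Let $(y,\hat a)$ be the transition guided by $\hat G$ from $z$. Since $\operatorname{osc}(F-\hat F)\le\delta$, Jensen's inequality and Hoeffding's lemma give

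$$\mathsf T_kG(z)-\mathsf T_k\hat G(z)=\ln\mathbf E\,e^{F-\hat F}\in\mathbf E[F-\hat F]+[0,\delta^2/8].$$

Moreover,

$$F(y)-\hat F(y)=(G-\hat G)(y,\hat a)+\big[F(y)-G(y,\hat a)\big].$$

The bracket lies in $[0,\delta]$ and vanishes unless some node has a $\delta$-tie. The law of $y$ is diffuse, so Lemma 1 bounds the mean of the bracket by $Cn\delta^2$. Hence

$$(G_k-\hat G_k)(z)-(\mathsf T_k\hat G_{k+1}-\hat G_k)(z)-\mathbf E\big[(G_{k+1}-\hat G_{k+1})(y,\hat a)\big]\in[0,Cn\delta^2].$$

Summing along the chain gives (5). ∎

## Appendix E. Proof of Theorem 2

We use induction on the horizon, simultaneously for all networks in the class. By the induction hypothesis, (6) holds at all times $k\ge1$. With Lemma 1(a), this makes every $G_k$ with $k\ge1$ tame, and (T2) holds with the stronger bound $2r^{-48d}$. It remains to treat $k=0$.

**Step 1: truncation in time.** Multiply the couplings at times $l\ge T$ by $\theta\in[0,1]$. Then $G_0(z)$ is a maximum over policies of convex functions of $\theta$. Differentiating for an optimal policy gives the subgradient

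$$\mathbf E_z\sum_{l\ge T}\sum_u\psi_{u,l},$$

where the expectation is along the optimal guided chain of the scaled network.

By Lemma 2(b), two such chains whose starting points differ at one node have expected Hamming distance at most $\gamma^l$ at time $l$. Their subgradients thus differ by at most $C\gamma^T$. Integrating over $\theta$ shows that removing all couplings from time $T$ onwards changes each increment of $G_0$ by at most $C\gamma^T$. This proves the second bound in (6).

**Step 2: reduction to finite balls.** Summing over the radii $2^jR$, it suffices to prove

$$\operatorname{osc}_i\big(G_0^{[i,2R]}-G_0^{[i,R]}\big)\le\tfrac12R^{-48d}. \tag{15}$$

We prove this for $R\ge R_1$, where $R_1$ depends only on the local parameters and $\eta$. For $R<R_1$, it follows from Lemma 1(a) by choosing $\varepsilon_0$ small enough.

Both networks in (15) can be restricted to $B_{2R}(i)$, so we may take $n\le CR^d$. Put $T=\min(N,\lceil\ln^2R\rceil)$ and remove the couplings from time $T$ onwards. By Step 1, this costs $O(\gamma^{\ln^2R})$, which is smaller than any power of $1/R$.

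**Step 3: approximations of finite range.** Let $\rho=\lceil R^{0.9}\rceil$. In each network define $\hat G_k$, for $1\le k<T$, by (4) with radius $\rho$ and no further truncation in time. Put $\hat G_0=0$ and $\hat G_T=G_T^0$. The induction hypothesis gives

$$\operatorname{osc}(\hat G_k-G_k)\le\delta:=2n\rho^{-48d}.$$

Each $\hat G_k$ has range $2\rho$, and its second derivatives at a node are at most $Cn$. By (7), it satisfies (T1) for large $R$. It satisfies (T2) because

$$2r^{-48d}+2\delta\le3r^{-24d}\qquad\text{for }r<2\rho .$$

For large $R$, the two networks have the same densities on $B_{R/2}(i)$. Their functions $\hat G_k$ differ by a function of the coordinates outside this ball.

**Step 4: four chains.** Let $z,z'$ differ only at $i$. Run the chains guided by $\hat G$ from $z$ and from $z'$, in both networks, with common random numbers. Put $\ell=2200\rho$ and $\varpi=C\rho^{-74d}$.

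By Lemma 2(c), except with probability $4nT\varpi$, the following hold at every time $k<T$:

- the two chains in the same network agree outside $B_{k\ell}(i)$;
- the two chains with the same start agree on $B_{R/2-k\ell}(i)$.

For large $R$ we have $(T+2)\ell\le R/8$.

Consider the residual $\mathsf T_k\hat G_{k+1}-\hat G_k$. In each network, move from the state of one chain to the state of the other, changing one node $v\in B_{R/8}(i)$ at a time. The intermediate configurations of the two networks agree on $B_{3R/8}(i)$. The corresponding increments of $\hat G_k$ are therefore equal.

The increment of $\mathsf T_k\hat G_{k+1}$ from $\zeta$ to $\tilde\zeta$ is

$$\ln\mathbf E\prod_{u\in B_1(v)}\frac{t_{u,k}(y_u\mid\tilde\zeta)}{t_{u,k}(y_u\mid\zeta)},$$

where $y$ is drawn by the guided transition from $\zeta$. The integrand is the same in both networks and lies in $[1/C,C]$. By Lemma 2(c), the two increments differ by at most $C\varpi$.

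Thus the alternating sum of the four residuals is at most $Cn\varpi$ in modulus on the event above. It is always at most $Cn$. Applying Lemma 4 to the four chains bounds the left side of (15) by

$$C\big(n^2T^2\varpi+nT\delta^2+\gamma^{\ln^2R}\big)=O(R^{-60d}).$$

This proves (15) for large $R$. ∎

## Appendix F. Proofs of Theorems 3 and 1

Gridding tabulates all $g_{i,k}$ to error $s^{-50}$ in time $\operatorname{poly}(s,N)$, since the integrands are Lipschitz and $\mathsf T_k$ is nonexpansive. This is done once, at the top level. The resulting terminal error is at most $s^{-49}$, and the other effects are absorbed in $\delta$ below. We suppress them.

For $s\le s_0$, a grid on the whole task gives the required accuracy at constant cost. Let $s>s_0$, and assume the accuracy claim for $s^{2/3}$.

**The table.** The subtasks have at most $\kappa\sqrt s\le s^{2/3}$ nodes. Each median has error at most $s^{-20}$, except with probability $e^{-s^2/8}$. There are $e^{O(s\ln s)}$ possible entries.

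Imagine all entries drawn in advance. With probability at least $1-e^{-s}$ they are all accurate. Theorem 2 then gives

$$\operatorname{osc}(\hat G_k-G_k)\le Cs\big(s^{-20}+s^{-24}+\gamma^{s^{2/3}}\big)\le\delta:=s^{-18}.$$

Condition on such a table. By Lemma 4, the expectation in step 4 of Algorithm 2 is within $Cs^{-34}$ of $G_0(z_0)$.

**Sampling.** Assume first that all maximizations are exact. Each $\hat G^j$ in Algorithm 1 is within oscillation $\delta$ of the tame function $(1-j/n)G^0_{k+1}+(j/n)G_{k+1}$. The thresholds for these two functions differ by at most $\delta$. Their outputs over $s+1$ sweeps therefore agree except with probability $Cs^2\delta$.

By Lemma 2(a), a block of $s+1$ sweeps for $\hat G^j$ contracts total variation by a factor of at least two. After $s$ blocks, the law is within $2^{-s}$ of its target $\mu_j$. Capping each update at $s$ trials adds an error of at most $s^Ce^{-s/C}$.

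**Estimation.** We have

$$\exp\big(\mathsf T_k\hat G^{j+1}-\mathsf T_k\hat G^j\big)=\mathbf E_{\mu_j}\exp\big(\hat F^{j+1}-\hat F^j\big),$$

and the exponent on the right has oscillation at most $1$. For $j=0$, the integral defining $\mathsf T_k\hat G^0$ is a product of single-node integrals.

By Hoeffding's inequality, $s^{70}$ samples for each factor determine $\mathsf T_k\hat G_{k+1}(z)$ to error $O(s^{-33})$. The sum of the residuals along a chain has oscillation at most $2T\delta$, so $s^{70}$ chains determine its mean to error $O(s^{-32})$. The total failure probability is exponentially small in $s$.

**Maximization.** This computation uses $s^{C_1}$ maximizations, for a constant $C_1$. Up to the exponentially small errors above, stage $j$ starts from $\mu_{j-1}\le e\,\mu_j$. Updates preserve this bound. Replacing one coordinate by a uniform proposal multiplies it by at most $D$.

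Every maximization is therefore performed at a point whose law is at most $eD$ times a diffuse law. Apply Lemma 3 with $\varrho=s^{-C_1-2}$. All maximizations are then exact, except with probability $O(1/s)$. For large $s_0$, Solve$(s)$ has error at most $s^{-30}$ with probability at least $3/4$.

**Cost.** The cost satisfies $\mathcal C(s)\le s^{C_2}\,\mathcal C(s^{2/3})$, so $\mathcal C(s)=O(s^{3C_2})$. This proves Theorem 3.

**Theorem 1(a).** Take $s=\lceil\max(n,N,1/\Delta,s_0+1)\rceil$. Return the exponential of the median of $O(\ln(1/\delta_\Delta))$ runs.

**Theorem 1(b).** At time $k$, the controller applies Lemma 3 with $\varrho=s^{-4}$ to the table $\hat G_k$, evaluating entries on demand.

Fix an accurate table, and consider the optimal process conditioned on success. Given the past, its next state is diffuse. By Lemmas 1(b) and 3, the controller would choose the optimal action at every time, except with probability

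$$N(Cn\delta+2n\varrho)\le3s^{-2}.$$

The trajectories on which all choices agree have the same density under both policies. Hence

$$r^{\hat\pi}\ge(1-e^{-s})(1-3s^{-2})\,r^*\ge(1-\Delta)r^*. \qquad ∎$$

## Appendix G. Proofs of Propositions 1 and 2

**Proposition 1.** Maximizing $\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j$ over $\sigma\in\{\pm1\}^n$ is NP-hard on three-dimensional grids with $J_{ij}\in\{-1,0,1\}$ [18]. Put $\sigma_i=2a_i-3$ and, on the boxes,

$$t^0_{i,k}=e^{-2},\qquad\psi_{i,0}=0,\qquad\psi_{i,1}=\frac\varepsilon{12}\sum_{j\sim i}J_{ij}\sigma_i\sigma_j .$$

The remaining probability mass lies outside the boxes. Then

$$\ln r^*=-4n+\frac\varepsilon6\max_\sigma\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j,$$

and relative error $\varepsilon/20$ determines the integer maximum.

For the second claim, add $\varepsilon\sigma_i/2$ to $\ln t^0_{i,1}$ and subtract it from $\psi_{i,1}$. The process is unchanged, $|\psi_{i,1}|\le\varepsilon$, and A3 holds with $c_0=\varepsilon$. ∎

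**Proposition 2.** Take $h\le1$. On the compact boxes, A2 holds with a fixed $L$ and with $\varepsilon=O(|\lambda|)$ for $|\lambda|\le1$. It remains to prove A3 uniformly in $N$.

For an isolated room, $g_k(x,u)=\Gamma_k(\alpha x+hu+c)$, where, up to a constant,

$$\Gamma_k(\xi)=\ln\int_Ie^{-V(y)}dy,\qquad V(y)=\frac{(y-\xi)^2}{2\nu^2}-f(y).$$

Here $I=K$ and $f=0$ at the last step. Before that, $I=A$ and $f=\max_ug_{k+1}(\cdot,u)$.

Let $v$ and $\bar y$ be the variance and the mean of the density proportional to $e^{-V}$. Then $\Gamma_k''=(v-\nu^2)/\nu^4$. For $\xi\in\alpha A+c+[0,1]$, this density is at least $\varsigma/|I|$. The constant $\varsigma>0$ does not depend on $k$, $N$ or $h$, because $\operatorname{osc}f\le2L$.

Suppose inductively that $-\nu^{-2}\le\Gamma_{k+1}''<0$ on this range. The two actions then cross at most once. So $f'$ is nonincreasing, apart from at most one upward jump of size at most $\alpha h/\nu^2$. This also holds at the last step, where $f=0$. Therefore

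$$\frac{v}{\nu^2}-\frac{\alpha h|A|}{\nu^2}\le\mathbf E\big[(y-\bar y)V'(y)\big]\le1-\varsigma,$$

where the upper bound is integration by parts with its boundary terms.

If $\alpha h|A|\le\varsigma\nu^2/2$, then $\Gamma_k''\le-\varsigma/(2\nu^2)$, which closes the induction. The derivative of $g_k(\cdot,1)-g_k(\cdot,0)$ is then at most $-\alpha h\varsigma/(2\nu^2)$. This proves A3 with a constant independent of $N$. ∎
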